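\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bmin}{\underline{\beta}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
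\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Optimal temperature ladders for parallel tempering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The temperatures of parallel tempering are commonly tuned so that adjacent
chains swap at a fixed rate, such as $0.234$. We study how efficient this is for
an arbitrary target, with no mixing assumption on the Metropolis kernels. We
determine, within a factor of two, the smallest asymptotic variance per density
evaluation over all ladders and all exchange rules. We show that a ladder with
equal acceptance rates and $L$ levels can miss this optimum by a factor
exponential in $L$, already for a mixture of Gaussians. An explicit refinement of
the same ladder misses it by a factor $O(L)$, for every target and every
integrand, and no ladder can guarantee a better order. The refinement has
$L^2$ levels up to a logarithmic factor, and nearly so many can be necessary.
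\end{abstract}

\maketitle

\section{Introduction}

The purpose of a Markov chain Monte Carlo simulation is to estimate an
expectation $\pi(f)=\int f(x)\pi(x)\,\ud x$ from evaluations of an unnormalised
density. Its long-run efficiency is measured by the asymptotic variance of the
estimate multiplied by the number of evaluations per iteration. We call this
product the \emph{cost}.

For multimodal $\pi$, the cost of a single Metropolis chain can be enormous.
Parallel tempering runs further chains for the flatter densities $\pi^\beta$ and
lets the chains exchange their states. The user has to decide how many
temperatures to take and where to put them.

The standard answer is to give all adjacent pairs the same mean swap acceptance
rate. The value $0.234$ comes from Kone and Kofke \cite{KK} and Atchad\'e,
Roberts and Rosenthal \cite{ARR}; see also \cite{RR}. Miasojedow, Moulines and
Vihola \cite{MMV} proved that such a ladder exists and is unique for a very
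general target, and that a stochastic approximation finds it during the
simulation. Their results leave open whether the ladder so found is a good one.
The optimality results of \cite{ARR,RR}, and those of Syed et al.\ \cite{SBDD}
for non-reversible swaps, assume that the states, or at least their energies, are
resampled independently between swaps. Katzgraber et al.\ \cite{KTHT} found
numerically that other ladders can do better when this fails. Dupuis and Wu
\cite{DW} optimise a fixed number of temperatures in a low-temperature limit.
The general spectral gap bounds \cite{WSH,LS,Rud} give sufficient conditions for
a ladder to work, but do not identify the best possible performance.

We answer the question for every target and every integrand. Let $\cE_\beta$ be
the Dirichlet form of the Metropolis kernel for $\pi^\beta$, and set
\[
 V_*(f)=\sup_g\frac{\Cov_\pi(f,g)^2}{\sup_\beta\cE_\beta(g)} .
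\]
We prove that the infimum of the cost over all ladders and all exchange rules lies
between $V_*(f)$ and $2V_*(f)$. We then compare the ladder of \cite{MMV}, with $L$
levels, to this benchmark. Its cost can be $e^{cL}$ times too large, whatever the
target acceptance rate and the exchange rule. Nevertheless, it carries enough
information to build a good ladder: subdividing it by a fixed rule gives cost
$O(L)V_*(f)$ for all $f$ at once. The quantity that has to be controlled turns out
to be the \emph{sum} of the R\'enyi divergences between adjacent levels, whereas
an acceptance rate concerns one pair at a time.

Several ideas have precedents. For two-state kinetic models with fast exchange
and many replicas, Rosta and Hummer \cite{RH} expressed the efficiency through
the transition flux averaged over the temperatures. Theorem~\ref{th:fixed} is a
general and non-asymptotic form of this principle. That swaps do not affect
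symmetric functions is used in \cite{MMV}, and additive test functions underlie
Zheng's comparison with simulated tempering \cite{Zheng}. The sum of divergences
is familiar from annealed importance sampling \cite{Neal}. Dyadic subdivision and
the counting of temperatures through the convexity of the log-partition function
are in the spirit of \v{S}tefankovi\v{c}, Vempala and Vigoda \cite{SVV}. Lee and
Shen \cite{LS} showed, in a model with prescribed mode weights, that modes tied to
particular levels can slow down the swaps by a quasi-polynomial factor. Our
example also uses such modes, but the obstruction is exponential and holds for
all exchange rules.

The samplers and the refined ladder are defined in Section~\ref{sec:alg}. The
general results are stated in Section~\ref{sec:theory}, and the Gaussian mixture
is presented in Section~\ref{sec:example}. All proofs are collected in
Section~\ref{sec:proofs}.

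\section{Algorithm}\label{sec:alg}

\subsection{Parallel tempering algorithm}

Let $\pi$ be a probability density with respect to a $\sigma$-finite measure $\mu$
on a space $\X$. Put
\[
 Z(\beta)=\int\pi^\beta\ud\mu,\qquad \psi(\beta)=\log Z(\beta),\qquad
 \pi_\beta=\pi^\beta/Z(\beta).
\]
For a symmetric proposal kernel $Q$, let $M_{\beta,Q}$ be the Metropolis kernel
with target $\pi_\beta$. A \emph{design} is a sequence
$\theta=(\beta_\ell,Q_\ell)_{\ell=1}^N$ with $N\ge2$ and
$1=\beta_1\ge\dots\ge\beta_N>0$. Temperatures may be repeated. We write
$p_\ell=\pi_{\beta_\ell}$, $M_\ell=M_{\beta_\ell,Q_\ell}$, and
\[
 \bpi=p_1\otimes\dots\otimes p_N,\qquad \bM=M_1\otimes\dots\otimes M_N .
\]

An \emph{exchange kernel} is a $\bpi$-invariant Markov kernel on $\X^N$ which only
permutes the coordinates. An \emph{exchange rule} is a sequence
$(\bR_n)_{n\ge1}$ of such kernels, and the sampler evolves by
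\[
 \bX_{n-1}\xrightarrow{\ \bR_n\ }\bar\bX_{n-1}\xrightarrow{\ \bM\ }\bX_n .
\]
This covers swaps between distant levels, state-dependent choices of the pair,
and the non-reversible even--odd scheme. Our upper bounds use two particular
kernels.
\begin{itemize}
\item The kernel $\bS$ of \cite{MMV} picks $\ell<N$ uniformly and proposes to
transpose the coordinates $\ell$ and $\ell+1$, with the Metropolis acceptance
probability. Taking $\bR_n=\bS^s$ means attempting $s$ swaps per iteration.
\item The \emph{perfect exchange} $\bPi$ replaces $\bx$ by a permutation
$\sigma\bx$, drawn with probability proportional to $\bpi(\sigma\bx)$. This is the
infinite swapping of \cite{DLPD}. In $L^2(\bpi)$ it is the orthogonal projection
onto the symmetric functions.
\end{itemize}

\subsection{Ladders with equal acceptance rates}

The mean swap acceptance rate between inverse temperatures $a$ and $b$ is
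\[
 \alpha(a,b)=\iint\big(\pi_a(x)\pi_b(y)\big)\wedge\big(\pi_a(y)\pi_b(x)\big)\,
 \mu(\ud x)\mu(\ud y).
\]
Under the tail, step size and projection conditions of
\cite[Theorem~10]{MMV}, the adaptive parallel tempering algorithm converges
almost surely to the unique ladder $1=b_1>\dots>b_L$ on which every
$\alpha(b_j,b_{j+1})$ equals a prescribed $\alpha^*$.

We need only an inequality. A ladder $1=b_1>\dots>b_L=\bmin>0$, $L\ge2$, is an
\emph{$\alpha$-skeleton} if $\alpha(b_j,b_{j+1})\ge\alpha$ for all $j<L$.

\subsection{Refined ladder}\label{sec:refine}

Fix an $\alpha$-skeleton and a finite set $\cQ$ of proposal kernels, for instance
a single kernel, or Gaussian kernels on a grid of scales. Let
\[
 U=\psi'(1)-\psi'(\bmin/2),
\]
which is the variation of the mean energy over $[\bmin/2,1]$. Choose an integer
$J\ge1$ with $2^J\ge\max\{U,1/\bmin\}$, and put
\[
 r=\big\lceil L\big(2+4\log(1/\alpha)\big)\big\rceil,\qquad k=2Jr .
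\]
The \emph{refined design} is built in three steps.
\begin{enumerate}[1.]
\item Cut each cell $[a,b]=[b_{j+1},b_j]$ into $2J$ blocks, at the points
$a+2^{-i}(b-a)$ and $b-2^{-i}(b-a)$, $1\le i\le J$.
\item Divide each block into $r$ equal steps. Put one level, with any proposal
from $\cQ$, at each of the resulting $k-1$ interior points of the cell.
\item Add $k$ copies of the level $(b_j,Q)$ for every $j\le L$ and $Q\in\cQ$.
\end{enumerate}
The number of levels is $N\le2kL|\cQ|$, which is of order $|\cQ|JL^2$.

\subsection{Implementation details}

A skeleton can be taken from a pilot run of the algorithm of \cite{MMV}. Since
$\alpha(a,b)$ is continuous, for any $\alpha<\alpha^*$ the current ladder is an
$\alpha$-skeleton from some almost surely finite time on. The only further
information about $\pi$ is an upper bound on $U$. It enters the number of levels
logarithmically, so a crude bound suffices.

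Exchanges reuse the density values computed in the Metropolis steps. An iteration
therefore takes $N$ evaluations, however many swaps are attempted. The perfect
exchange is an idealisation, and we give a version with ordinary swaps alongside
it in Theorems~\ref{th:fixed} and~\ref{th:oracle}.

\section{Theoretical results}\label{sec:theory}

\subsection{Formal definitions and assumptions}

The following two conditions are assumed throughout.
\begin{itemize}
\item[(\textbf{A1})] The density $\pi$ is positive and bounded, and
$Z(\beta)<\infty$ for all $\beta>0$.
\item[(\textbf{A2})] For every proposal kernel $Q$, the measure
$\mu(\ud x)Q(x,\ud y)$ is symmetric and $Q$ is positive semidefinite on
$L^2(\mu)$.
\end{itemize}
Condition (\textbf{A2}) holds for Gaussian and Student random walks and for every
lazy symmetric kernel. It makes $M_{\beta,Q}$ positive semidefinite on
$L^2(\pi_\beta)$, by a standard argument (cf.\ \cite{Bax}): the rejections
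contribute a non-negative term to $\langle g,M_{\beta,Q}\,g\rangle$, and the
acceptances contribute
$\int_0^\infty\langle g\one_{\{\pi_\beta>t\}},Q(g\one_{\{\pi_\beta>t\}})\rangle_\mu\,\ud t$.
We do not even assume irreducibility.

For a Markov kernel $P$ with a given invariant law, write
$\cE_P(F)=\langle F,(I-P)F\rangle$. For the Metropolis kernels this is
\begin{equation}\label{eq:dirichlet}
 \cE_{\beta,Q}(g)=\frac12\iint\big(g(x)-g(y)\big)^2
 \big(\pi_\beta(x)\wedge\pi_\beta(y)\big)\mu(\ud x)Q(x,\ud y),
\end{equation}
and we abbreviate $\cE_\ell=\cE_{\beta_\ell,Q_\ell}$. By positivity,
$\cE_\ell(g)\le p_\ell(g^2)$.

Let $f\in L^2(\pi)$ and $f_1(\bx)=f(x_1)$. An \emph{observable for $f$} is any
$\Phi\in L^2(\bpi)$ with $\bPi\Phi=\bPi f_1$. Examples are $f_1$, the average of
$f$ over several levels with $\beta_\ell=1$, and the Rao--Blackwellised function
$\bPi f_1$. With $\bX_0\sim\bpi$, the asymptotic variance and the cost are
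\[
 \sigma^2=\limsup_{n\to\infty}\frac1n\Var\Big(\sum_{i=1}^n\Phi(\bX_i)\Big),
 \qquad \cC=N\sigma^2 .
\]
Our lower bounds also hold with $\liminf$. The letters $c,C$ denote positive
absolute constants. Suprema in $g$ run over bounded measurable functions, with
$0/0=0$.

\subsection{Asymptotic variance of a given design}

We attach two numbers to a design:
\[
 V_\theta(f)=\sup_g\frac{\Cov_\pi(f,g)^2}{\sum_{\ell=1}^N\cE_\ell(g)},\qquad
 D=\sum_{\ell=1}^{N-1}D_\ell,\quad\text{where }
 D_\ell=\log\int\frac{p_{\ell+1}^2}{p_\ell}\,\ud\mu .
\]
The first is a variational problem on $\X$ rather than $\X^N$. The second, the
\emph{total divergence}, depends only on $Z$ and the temperatures.

\begin{theorem}\label{th:fixed}
Let $\theta$ be a design and $f\in L^2(\pi)$.
\begin{enumerate}[(i)]
\item For every exchange rule and every observable for $f$,
\[ \sigma^2\ge V_\theta(f). \]
\item If $D<\infty$, $\bR_n=\bPi$ and $\Phi=\bPi f_1$, then
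\[ \sigma^2\le2e^{D}V_\theta(f). \]
\item Let $D<\infty$ and $\beta_1=\dots=\beta_k=1$, where $k\ge1$. If
$\bR_n=\bS^s$ with $s$ odd and $\Phi(\bx)=k^{-1}\sum_{\ell\le k}f(x_\ell)$, then
\[
 \sigma^2\le Ce^{D}\Big(1+\frac{N^3}{s}\Big)
 \Big(V_\theta(f)+\frac{\Var_\pi(f)}{k}\Big).
\]
\end{enumerate}
\end{theorem}

\subsection{The optimal cost}

Fix $\bmin\in(0,1)$ and a finite set $\cQ$ of proposals, and let
$\Theta=[\bmin,1]\times\cQ$. Denote by $\cC_*(f)$ the infimum of $\cC$ over all
designs of any size with levels in $\Theta$, all exchange rules and all
observables for $f$. Define
\[
 V_*(f)=\sup_g\frac{\Cov_\pi(f,g)^2}{\sup_{(\beta,Q)\in\Theta}\cE_{\beta,Q}(g)} .
\]

\begin{theorem}\label{th:optimal}
For every $f\in L^2(\pi)$,
\[
 V_*(f)\le\cC_*(f)\le2V_*(f).
\]
\end{theorem}

Thus well-tuned parallel tempering has only one obstruction: a function which is
correlated with $f$ and is nearly conserved by the Metropolis chain at every
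temperature.

\begin{remark}
In the designs which approach the upper bound, a vanishing fraction of the levels
serves to make $D$ small. The others are spread over a grid in $\Theta$ in
proportions $\lambda$ given by a convex problem, that of minimising
$\sup_g\{2\Cov_\pi(f,g)-\sum\lambda_{\beta,Q}\cE_{\beta,Q}(g)\}$. This is a
problem of optimal experimental design in the sense of Elfving \cite{Elf}.
\end{remark}

\subsection{Oracle inequality for the refined ladder}

The optimal proportions depend on $f$ and on the geometry of $\pi$. The refined
design uses neither.

\begin{theorem}\label{th:oracle}
Consider the refined design of an $\alpha$-skeleton with $L$ levels and
$b_L=\bmin$. Its total divergence is at most $1$. For every $f\in L^2(\pi)$, the
sampler of Theorem~\ref{th:fixed}(ii) satisfies
\[
 \cC\le\frac{11\,|\cQ|\,L}{\alpha}\,\cC_*(f),
\]
and the sampler of Theorem~\ref{th:fixed}(iii), with $k=2Jr$, satisfies
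\[
 \cC\le\frac{C\,|\cQ|\,L}{\alpha}\Big(1+\frac{N^3}{s}\Big)
 \big(\cC_*(f)+\Var_\pi(f)\big).
\]
\end{theorem}

A design chosen without knowledge of $f$ cannot in general avoid the factor $L$.
To see this, append to any target an independent uniform spin $y\in\{-1,1\}$,
which leaves all swap acceptance rates unchanged. Given a proposal $Q$ on $\X$,
let $Q'$ either apply $Q$ to $x$ or resample $y$, each with probability $1/2$.

\begin{proposition}\label{prop:sharp}
Let $1=b_1>\dots>b_L=\bmin$ have all its adjacent acceptance rates equal to
$\alpha<1$. Consider the extended target with $\cQ=\{Q'\}$. For every design there
is a bounded $f$ with $0<\cC_*(f)<\infty$ such that, for all exchange rules and
observables,
\[
 \cC\ge\tfrac14(1-\sqrt\alpha)(L-1)\,\cC_*(f).
\]
\end{proposition}

\section{Example: mixture of Gaussians}\label{sec:example}

We now show that the refinement cannot be omitted. Let $d,q\ge1$ be integers and
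put
\[
 m=10q,\qquad h=d^{-1/2},\qquad T=mh .
\]
We assume $T\ge C_0\log(2d)$, where $C_0$ is a large absolute constant. For
$0\le k\le m$, the Gaussian function with \emph{label} $k$ is
\[
 \varphi_k(x)=\exp\Big(-\frac d2e^{kh}-\frac12e^{-kh}|x|^2\Big),\qquad x\in\R^d .
\]
We place translates of these functions at the sites $z_i=ie^Te_1$, where $e_1$ is
the first unit vector.
\begin{itemize}
\item Each of the two \emph{main} sites $z_1,z_{-1}$ carries all of
$\varphi_0,\dots,\varphi_m$.
\item Each \emph{side} site $z_{\pm i}$, $2\le i\le1+(9q+1)m^2$, carries a single
function, the same at $z_i$ and $z_{-i}$. Each label $k\in\{q,\dots,m\}$ is used
for exactly $m^2$ such pairs.
\end{itemize}
The target $\pi$ is proportional to the sum of all these components. It is a finite
mixture of spherical Gaussians, so it satisfies the tail conditions of
\cite{MMV}. The side sites carry exponentially little mass, and $\pi$ is
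essentially bimodal.

Let $\bmin$ be the largest power of $1/2$ not exceeding $e^{-T}$. We consider
designs with Gaussian random-walk proposals, with an arbitrary covariance at each
level. For such a design, let $N_0$ be the number of levels with
$\beta_\ell\ge\bmin$. Put $\Gamma=m$ if all the covariances are multiples of the
identity, and $\Gamma=T$ otherwise.

\begin{theorem}\label{th:example}
The following hold for this target.
\begin{enumerate}[(i)]
\item There is a design with $N\le Cm^2$ levels and spherical proposals such that,
with $\bR_n=\bS$ and $\Phi=f_1$, we have $\cC\le Cm^{15}$ whenever $|f|\le1$.
\item Let $f(x)=\sign(x\cdot e_1)$. For every design, exchange rule and
observable,
\[
 \cC\ge\frac{c}{N^2}\exp\Big(c\min\Big\{\Gamma,\frac{m^2}{N_0}\Big\}\Big).
\]
\item If all adjacent swap acceptance rates are at most $\alpha^*<1$, then
$N_0\le Cm/(1-\alpha^*)$. Hence, for the function in (ii),
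\[
 \cC\ge cN^{-2}\exp\big(c(1-\alpha^*)\Gamma\big).
\]
\end{enumerate}
\end{theorem}

Take $\alpha^*=0.234$, or any other fixed value. The ladder of \cite{MMV} passes
$\bmin$ after $L=O(m)$ levels. With spherical proposals of any scales, its cost is
at least $e^{c'm}\ge e^{c''L}$ for large $m$, while the design in (i) has cost
polynomial in $m$. Adding polynomially many hotter levels does not help. One may
take $d=1$, or let $d\to\infty$ with $T$ of order $\log d$, in which case all the
means and variances of the mixture are polynomial in $d$. With $T$ of order $d$,
the separation is exponential in the dimension even for arbitrary proposal
covariances.

For spherical proposals, part (ii) also shows that polynomial size and polynomial
cost require at least of order $m^2/\log m$ levels, and so at least of order
$L^2/\log L$. The size of the refined ladder is therefore optimal up to logarithmic
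factors.

The mechanism is simple. At intermediate temperatures the chains sit in side
modes, each of which prefers one temperature. A state can travel from the cold end
to the hot end only if the others make room by shifting one level. Each swap has a
fair chance of success, but the joint shift has probability
$\exp(-cm^2/N_0)$. An analysis which resamples the energies between swaps does
not see this accumulation.

\begin{remark}
All our results concern the stationary regime, which is also the regime in which
the $0.234$ rule is derived. We make no claim about burn-in. In the example, a
short run may never find the side modes, and then would not show the slowdown.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:fixed}}

We begin with two martingale estimates. The first is an inequality of
Cram\'er--Rao type.

\begin{lemma}\label{lem:lower}
Let $F\in L^2(\bpi)$ be symmetric. For every exchange rule and every observable
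$\Phi$ for $f$,
\[
 \Var\Big(\sum_{i=1}^n\Phi(\bX_i)\Big)\ge
 \frac{n^2\Cov_{\bpi}(f_1,F)^2}{\Var_{\bpi}(F)+n\cE_{\bM}(F)} .
\]
In particular, $\sigma^2\ge\Cov_{\bpi}(f_1,F)^2/\cE_{\bM}(F)$.
\end{lemma}

\begin{proof}
Since $0\le\bM\le I$, we may define $G=(I+\bM)^{-1}F$. The process
\[
 Y_n=F(\bX_0)+\sum_{i=1}^n\big(G(\bX_i)-\bM G(\bar\bX_{i-1})\big)
\]
is a martingale. Each increment has variance
\[
 \langle G,(I-\bM^2)G\rangle=\langle F,(I-\bM)(I+\bM)^{-1}F\rangle\le\cE_{\bM}(F).
\]
We claim that $\E[Y_n\mid\bX_n]=F(\bX_n)$. Suppose this holds for $n-1$. By the
Markov property and the symmetry of $F$,
\[
 \E[Y_{n-1}\mid\bX_{n-1},\bar\bX_{n-1},\bX_n]=F(\bX_{n-1})=F(\bar\bX_{n-1}).
\]
Since $F-\bM G=G$ and $\bM$ is reversible,
\[
 \E[Y_n\mid\bX_n]=G(\bX_n)+\E[G(\bar\bX_{n-1})\mid\bX_n]=(G+\bM G)(\bX_n)=F(\bX_n).
\]
This proves the claim. For $i\le n$ it gives
\[
 \Cov(\Phi(\bX_i),Y_n)=\Cov(\Phi(\bX_i),Y_i)=\Cov_{\bpi}(\Phi,F)=\Cov_{\bpi}(f_1,F),
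\]
where the last step uses $\bPi F=F$. Sum over $i$ and apply the Cauchy--Schwarz
inequality.
\end{proof}

The second is the forward--backward martingale bound of Lyons and Zheng
\cite{LZ}. We prove the discrete-time form that we need.

\begin{lemma}\label{lem:upper}
Let $(X_i)$ be a stationary Markov chain with kernel $P$, and let $\Phi\in L^2$. If
$\Cov(\Phi,F)^2\le A\,\cE_P(F)$ for all $F\in L^2$, then
$\Var\big(\sum_{i=1}^n\Phi(X_i)\big)\le2A(\sqrt n+1)^2$.
\end{lemma}

\begin{proof}
Assume that $\Phi$ is centred, and put $H=I-(P+P^*)/2$. For $u\in L^2$,
\begin{multline*}
 2\sum_{i=1}^nHu(X_i)=\sum_{i=1}^n\big(u(X_{i+1})-Pu(X_i)\big)
 +\sum_{i=1}^n\big(u(X_{i-1})-P^*u(X_i)\big)\\
 +\big(u(X_1)-u(X_0)\big)-\big(u(X_{n+1})-u(X_n)\big).
\end{multline*}
Each of the two sums on the right has orthogonal terms. Every bracket has second
moment at most $\E(u(X_1)-u(X_0))^2=2\cE_P(u)$. Hence
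\[
 \Big\|\sum_{i=1}^nHu(X_i)\Big\|_2\le(\sqrt n+1)\sqrt{2\cE_P(u)} .
\]
Take $u=(\varepsilon I+H)^{-1}\Phi$. Then
$\varepsilon\|u\|^2+\cE_P(u)=\langle\Phi,u\rangle\le\sqrt{A\cE_P(u)}$, so that
$\cE_P(u)\le A$ and $\varepsilon\|u\|^2\le A$. Therefore
$Hu=\Phi-\varepsilon u$ tends to $\Phi$ in $L^2$ as $\varepsilon\to0$, and the
bound follows.
\end{proof}

The main step reduces a function of $N$ states to a function of one state. We let
a tagged state move through a background whose law does not depend on the
position of the tag. For bounded $F:\X^N\to\R$, define
\[
 g_\ell(x)=\int F(y_1,\dots,y_{\ell-1},x,y_\ell,\dots,y_{N-1})
 \prod_{i=1}^{N-1}p_{i+1}(y_i)\mu(\ud y_i).
\]
Relative to $\bpi$, the background of $g_\ell$ has density
$w_\ell(\bx)=\prod_{i<\ell}p_{i+1}(x_i)/p_i(x_i)$, and
\begin{equation}\label{eq:w}
 \bpi(w_\ell^2)=e^{D_1+\dots+D_{\ell-1}}\le e^D .
\end{equation}

\begin{lemma}\label{lem:tag}
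Let $D<\infty$ and let $F$ be bounded. Then
\begin{equation}\label{eq:tag-local}
 \sum_{\ell=1}^N\cE_\ell(g_\ell)\le e^D\cE_{\bM}(F).
\end{equation}
Moreover, there is a bounded $g:\X\to\R$ such that
\begin{equation}\label{eq:tag-swap}
 \sum_{\ell=1}^Np_\ell\big((g_\ell-g)^2\big)\le4e^DN^3\cE_{\bS}(F).
\end{equation}
\end{lemma}

\begin{proof}
Let $F_\ell$ be the conditional expectation of $F$ under $\bpi$ given the first
$\ell$ coordinates, and put $\Delta_\ell=F_\ell-F_{\ell-1}$. With
$(X_1,\dots,X_N)\sim\bpi$,
\[
 g_\ell(x)=\E\big[w_\ell\,F_\ell(X_1,\dots,X_{\ell-1},x)\big].
\]
Regard $M_\ell$ as an operator on $L^2(\bpi)$ acting on coordinate $\ell$. Apply
the Cauchy--Schwarz inequality to $g_\ell(x)-g_\ell(y)$ in \eqref{eq:dirichlet}.
By \eqref{eq:w}, and because $F_{\ell-1}$ does not depend on $x_\ell$,
\[
 \cE_\ell(g_\ell)\le e^D\langle F_\ell,(I-M_\ell)F_\ell\rangle
 =e^D\langle\Delta_\ell,(I-M_\ell)\Delta_\ell\rangle .
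\]
The operators $M_1,\dots,M_N$ are commuting positive contractions, so
$\bM\le M_\ell$. The right side is thus at most $e^D\cE_{\bM}(\Delta_\ell)$.
Finally, $\bM$ commutes with the mutually orthogonal projections
$F\mapsto\Delta_\ell$, whence $\sum_\ell\cE_{\bM}(\Delta_\ell)=\cE_{\bM}(F)$. This
proves \eqref{eq:tag-local}.

Let $\bS_\ell$ be the Metropolis swap of the levels $\ell$ and $\ell+1$, so that
$\sum_{\ell<N}\cE_{\bS_\ell}=(N-1)\cE_{\bS}$. We have
\[
 g_\ell(x)-g_{\ell+1}(x)=\int\delta(x,y)p_{\ell+1}(y)\mu(\ud y),
\]
where
$\delta(x,y)=\E\big[w_\ell\{F(\dots,x,y,\dots)-F(\dots,y,x,\dots)\}\big]$. Here the
displayed arguments are in positions $\ell$ and $\ell+1$, and the others are
integrated under $\bpi$. Put
$\gamma(x,y)=(p_\ell(x)p_{\ell+1}(y))\wedge(p_\ell(y)p_{\ell+1}(x))$. By the
Cauchy--Schwarz inequality,
\[
 \iint\delta^2\gamma\,\ud\mu\,\ud\mu\le2\,\bpi(w_\ell^2)\,\cE_{\bS_\ell}(F).
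\]
Also,
\[
 \int\frac{p_{\ell+1}(y)^2}{\gamma(x,y)}\mu(\ud y)
 \le\frac1{p_\ell(x)}+\frac{e^{D_\ell}}{p_{\ell+1}(x)}
 \le\frac{2e^{D_\ell}}{p_\ell(x)\wedge p_{\ell+1}(x)} .
\]
Another application of the Cauchy--Schwarz inequality, in $y$, gives
\begin{equation}\label{eq:adjacent}
 \int(g_\ell-g_{\ell+1})^2(p_\ell\wedge p_{\ell+1})\,\ud\mu\le4e^D\cE_{\bS_\ell}(F).
\end{equation}

Since $\psi$ is convex, $\beta\mapsto\log\pi_\beta(x)$ is concave, and the sequence
$\ell\mapsto p_\ell(x)$ is unimodal. Let $j(x)$ be its first maximiser and set
$g(x)=g_{j(x)}(x)$. For $i$ between $\ell$ and $j(x)$ we have $p_i(x)\ge p_\ell(x)$.
Therefore
\[
 p_\ell\cdot(g_\ell-g)^2\le N\sum_{i<N}(p_i\wedge p_{i+1})(g_i-g_{i+1})^2
\]
pointwise. Integrate, sum over $\ell$ and use \eqref{eq:adjacent} to get
\eqref{eq:tag-swap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
(i) For $F(\bx)=\sum_\ell g(x_\ell)$, independence gives
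$\Cov_{\bpi}(f_1,F)=\Cov_\pi(f,g)$ and $\cE_{\bM}(F)=\sum_\ell\cE_\ell(g)$. Apply
Lemma~\ref{lem:lower}.

In the remaining parts we may assume $V_\theta(f)<\infty$.

(ii) If $F$ is bounded and symmetric, then all the $g_\ell$ equal $g_1$. By
\eqref{eq:tag-local},
\[
 \Cov_{\bpi}(\bPi f_1,F)^2=\Cov_\pi(f,g_1)^2\le e^DV_\theta(f)\cE_{\bM}(F).
\]
By truncation, the resulting inequality extends to symmetric $F\in L^2(\bpi)$.
Equip $\X^N$ with the $\sigma$-field of symmetric sets. Since $\bPi\bM F$ is always
symmetric, $(\bX_n)$ is a stationary Markov chain on this space. Its Dirichlet
form is $\langle F,(I-\bPi\bM)F\rangle=\cE_{\bM}(F)$. Lemma~\ref{lem:upper} gives
the claim.

(iii) Let $F$ be bounded, let $g$ be as in Lemma~\ref{lem:tag}, and denote the left
side of \eqref{eq:tag-swap} by $W$. Put $A=V_\theta(f)+\Var_\pi(f)/k$. For
$\ell\le k$ we have $w_\ell=1$, so
\[
 |\Cov_{\bpi}(\Phi,F)|=\Big|\frac1k\sum_{\ell\le k}\Cov_\pi(f,g_\ell)\Big|
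 \le\Big(V_\theta(f)\sum_\ell\cE_\ell(g)\Big)^{1/2}
 +\Big(\frac{\Var_\pi(f)}{k}W\Big)^{1/2}.
\]
Since $\sum_\ell\cE_\ell(g)\le2\sum_\ell\cE_\ell(g_\ell)+2W$, Lemma~\ref{lem:tag}
yields
\begin{equation}\label{eq:two-forms}
 \Cov_{\bpi}(\Phi,F)^2\le12e^DA\big(\cE_{\bM}(F)+N^3\cE_{\bS}(F)\big).
\end{equation}
This extends to all $F\in L^2(\bpi)$.

It remains to pass to the kernel $\bP=\bR\bM$, where $\bR=\bS^s$. As $\bR$ is a
self-adjoint contraction, $2\cE_{\bP}(F)=a_1+a_2+a_3$ with non-negative terms
\[
 a_1=\|F\|^2-\|\bR F\|^2,\quad a_2=\|F\|^2-\|\bM F\|^2,\quad
 a_3=\|\bR F-\bM F\|^2 .
\]
From $0\le\bM\le I$ we get $\|F-\bM F\|^2\le\cE_{\bM}(F)\le a_2$. Hence
$2\cE_{\bR}(F)=a_1+\|F-\bR F\|^2\le a_1+2a_2+2a_3$. Thus both $\cE_{\bM}(F)$ and
$\cE_{\bR}(F)$ are at most $2\cE_{\bP}(F)$.

Write $F=F'+F''$ with $F'=(I+s(I-\bS))^{-1}F$. For odd $s$ and $t\in[0,2]$ we have
$st/(1+st)\le1-(1-t)^s$. The spectral theorem for $I-\bS$ therefore gives
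\[
 s\,\cE_{\bS}(F')+\|F''\|^2\le\cE_{\bR}(F).
\]
Apply \eqref{eq:two-forms} to $F'$, using
$\cE_{\bM}(F')\le2\cE_{\bM}(F)+2\|F''\|^2$, and note that
$\Cov_{\bpi}(\Phi,F'')^2\le A\|F''\|^2$. We obtain
\[
 \Cov_{\bpi}(\Phi,F)^2\le Ce^D(1+N^3/s)A\,\cE_{\bP}(F),
\]
and conclude by Lemma~\ref{lem:upper}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:optimal}}

Under (\textbf{A1}), $\psi$ is smooth and convex on $(0,\infty)$. For $0<a<b$, put
\[
 \kappa(a,b)=\psi(a)+\psi(b)-2\psi\Big(\frac{a+b}2\Big)
 =\int_a^b\min\{\beta-a,b-\beta\}\,\psi''(\beta)\,\ud\beta .
\]

\begin{lemma}\label{lem:convex}
Let $0<a<b\le1$.
\begin{enumerate}[(i)]
\item We have $\kappa(a,b)\le\log(1/\alpha(a,b))$.
\item For $\beta\in[a,b]$,
$\cE_{\beta,Q}(g)\le e^{\kappa(a,b)}\max\{\cE_{a,Q}(g),\cE_{b,Q}(g)\}$.
\item If a ladder runs from $b$ to $a$ in equal steps of length $\delta<a$,
possibly with repeated temperatures, then these steps contribute at most
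$\delta\big(\psi'(b)-\psi'(a-\delta)\big)$ to $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Bounding the minimum by the geometric mean gives
$\alpha(a,b)\le\big(\int\sqrt{\pi_a\pi_b}\,\ud\mu\big)^2=e^{-\kappa(a,b)}$.

(ii) By \eqref{eq:dirichlet} and H\"older's inequality,
$\beta\mapsto Z(\beta)\cE_{\beta,Q}(g)$ is log-convex. For $\beta=ta+(1-t)b$ this
gives
\[
 \cE_{\beta,Q}(g)\le e^{\phi(\beta)}\cE_{a,Q}(g)^t\cE_{b,Q}(g)^{1-t},\qquad
 \phi(\beta)=t\psi(a)+(1-t)\psi(b)-\psi(\beta).
\]
The function $\phi$ is concave and non-negative on $[a,b]$. Hence
$\phi(\beta)\le2\phi((a+b)/2)=\kappa(a,b)$.

(iii) A repeated temperature contributes nothing. The step from $\beta+\delta$ to
$\beta$ contributes $\psi(\beta+\delta)-2\psi(\beta)+\psi(\beta-\delta)$. The sum
telescopes to $[\psi(b)-\psi(b-\delta)]-[\psi(a)-\psi(a-\delta)]$, and convexity
gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:optimal}]
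Every design with levels in $\Theta$ has $NV_\theta(f)\ge V_*(f)$. The lower bound
thus follows from Theorem~\ref{th:fixed}(i).

For the upper bound, we may assume that $f$ is not constant and that
$V_*(f)<\infty$. Then $V_*(f)>0$. Fix $\varepsilon>0$. Divide $[\bmin,1]$ into equal
steps of a length $\delta\le\bmin/2$ so small that $\delta U\le\varepsilon$ and
$\kappa\le\varepsilon$ on every step. Let $\Theta'$ be the product of this grid
with $\cQ$, and put $v=e^{\varepsilon}V_*(f)$.

Consider the set of $y\in\R^{\Theta'}$ for which there is a bounded $g$ with
$\Cov_\pi(f,g)=1$ and $y_{\beta,Q}\ge\cE_{\beta,Q}(g)$ for all
$(\beta,Q)\in\Theta'$. This set is convex and non-empty. By
Lemma~\ref{lem:convex}(ii), it does not meet the open convex set
$\{y:\max y_{\beta,Q}<1/v\}$. A separating linear functional must have
non-negative coefficients $\lambda_{\beta,Q}$, and we normalise their sum to one.
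By homogeneity,
\[
 \Cov_\pi(f,g)^2\le v\sum_{\Theta'}\lambda_{\beta,Q}\cE_{\beta,Q}(g)
 \qquad\text{for all bounded }g .
\]

Take the design with $\lfloor n\lambda_{\beta,Q}\rfloor+1$ copies of each
$(\beta,Q)\in\Theta'$. It has $N\le n+|\Theta'|$ and $V_\theta(f)\le v/n$. By
Lemma~\ref{lem:convex}(iii), it has $D\le\varepsilon$.
Theorem~\ref{th:fixed}(ii) now gives
$\cC\le2e^{2\varepsilon}(1+|\Theta'|/n)V_*(f)$. Let $n\to\infty$ and then
$\varepsilon\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:oracle}}

We bound the contribution of one cell $[a,b]$ to $D$ by applying
Lemma~\ref{lem:convex}(iii) to each block. Note that $r\ge4$.

In the two blocks which touch $a$ or $b$, the step is at most
$2^{-J}/r\le\bmin/2$. Each of them contributes at most $2^{-J}U/r\le1/r$.

Any other block $[u,v]$ is at distance at least $v-u$ from $\{a,b\}$, and its step is
$\delta=(v-u)/r$. For $\beta\in[u-\delta,v]$ we therefore have
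$\min\{\beta-a,b-\beta\}\ge(v-u)/2$. The block contributes at most
\[
 \delta\int_{u-\delta}^v\psi''(\beta)\,\ud\beta\le
 \frac2r\int_{u-\delta}^v\min\{\beta-a,b-\beta\}\,\psi''(\beta)\,\ud\beta .
\]
The block to its left has length at least $(v-u)/2>\delta$, so the intervals
$[u-\delta,v]$ cover each point at most twice. By Lemma~\ref{lem:convex}(i), these
blocks together contribute at most $4\kappa(a,b)/r\le(4/r)\log(1/\alpha)$.

Summing over the cells gives $D\le L(2+4\log(1/\alpha))/r\le1$.

Next, keep only the copies of the skeleton levels. By Lemma~\ref{lem:convex}(i)
and (ii),
\[
 \sum_{\ell=1}^N\cE_\ell(g)\ge k\max_{j,Q}\cE_{b_j,Q}(g)
 \ge k\alpha\sup_{\Theta}\cE_{\beta,Q}(g).
\]
Hence $V_\theta(f)\le V_*(f)/(k\alpha)\le\cC_*(f)/(k\alpha)$. Since
$N\le2kL|\cQ|$ and $4e<11$, both bounds follow from Theorem~\ref{th:fixed}.
\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Let $A_j\subset\X$ be the set on which $j$ is the first maximiser of
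$i\mapsto\pi_{b_i}(x)$, and put $a_j=\pi_{b_j}(A_j)$. This sequence in $i$ is
unimodal, so
\[
 \sum_{j=1}^La_j=\int\max_j\pi_{b_j}\,\ud\mu
 =1+\sum_{j<L}\int(\pi_{b_j}-\pi_{b_{j+1}})_+\,\ud\mu .
\]
The definition of the acceptance rate gives
$\alpha\ge\big(\int\pi_{b_j}\wedge\pi_{b_{j+1}}\,\ud\mu\big)^2$. Hence
$\sum_{j<L}a_j\ge\Lambda$, where $\Lambda=(1-\sqrt\alpha)(L-1)$. Let $\rho$ be the
$x$-marginal of $N^{-1}\sum_\ell p_\ell$. The sets $A_j$ are disjoint, so some $j<L$
has $a_j>0$ and $a_j\ge\Lambda\rho(A_j)$.

Take $f(x,y)=y\one_{A_j}(x)\pi_{b_j}(x)/\pi(x)$. On $A_j$ we have
$\pi_{b_j}\ge\pi_{b_{j+1}}$, so $\pi$ is bounded away from zero there and $f$ is
bounded. For any bounded $g$, put $\tilde g(x)=(g(x,1)-g(x,-1))/2$. Then
\[
 \Cov(f,g)=\pi_{b_j}(\tilde g\one_{A_j}),\qquad
 \cE_{b_j,Q'}(g)\ge\tfrac12\pi_{b_j}(\tilde g^2).
\]
Thus $0<V_*(f)\le2a_j$, and $0<\cC_*(f)\le4a_j$ by Theorem~\ref{th:optimal}. On the
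other hand, $g=y\one_{A_j}$ has $\Cov(f,g)=a_j$ and
$\sum_\ell\cE_\ell(g)\le N\rho(A_j)$. Theorem~\ref{th:fixed}(i) gives
$\cC\ge a_j^2/\rho(A_j)\ge\Lambda a_j\ge\Lambda\,\cC_*(f)/4$.
\qed

\subsection{Proof of Theorem~\ref{th:example}}

The number of components is $K\le3m^3$. We take $C_0$ so large that
$m\le e^{T/1000}$ and that $T$ exceeds any absolute constant required below. The
constants $c,C$ do not depend on this choice. We also use $T\le m\le dT$ and
$d\le dT\le dT^2=m^2$.

Put $R=e^{0.9T}$, and let $B_i$ be the ball of radius $R$ around the site $z_i$.
These balls are disjoint.

\begin{lemma}\label{lem:gauss}
Let $\xi$ be a centred Gaussian vector in $\R^d$, and let $\rho>0$.
\begin{enumerate}[(i)]
\item If $\xi$ has covariance $vI$ with $\sqrt v\le\rho e^{-T/20}$, then
$\Pp(|\xi|\ge\rho)\le e^{-m}$.
\item If $\xi$ has covariance $vI$ with $\sqrt v\ge\rho e^{T/20}$, then every ball of
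radius $\rho$ has probability at most $e^{-m/20}$.
\item A ball of radius $R$ whose centre has norm at least $e^T-R$ has probability at
most $e^{-T/20}$, and at most $e^{-m/20}$ if $\xi$ is spherical.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\E e^{|\xi|^2/(4v)}=2^{d/2}$, the probability is at most
$2^{d/2}\exp(-e^{T/10}/4)\le e^{-m}$.

(ii) Enclosing the ball in a cube gives the bound $(\rho/\sqrt v)^d\le e^{-dT/20}$.

(iii) A spherical Gaussian density decreases radially. On the given ball it is
therefore at most the reciprocal of the volume of a ball of radius $e^T-2R$. The
probability is at most $(R/(e^T-2R))^d\le e^{-dT/20}$. In general, project onto the
direction of the centre and use the same argument in dimension one.
\end{proof}

Let $u$ be the sum of the components. From now on we write $Z(\beta)=\int u^\beta$
and $\psi(\beta)=\log\int(u/K)^\beta$. This changes $\psi$ only by a linear
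function, and makes it non-increasing because $u\le K$.

Write $\beta=e^{-\tau h}$ with $\tau\ge0$. For a component $j$ with label $k_j$, let
$\nu_j$ be its normalised $\beta$-th power. This is a Gaussian density centred at its
site, with covariance $e^{(k_j+\tau)h}I$. Put $Z_k(\beta)=\int\varphi_k^\beta$ and
$\omega_j=Z_{k_j}(\beta)/Z(\beta)\le1$. Since $t\mapsto t^\beta$ is increasing and
subadditive,
\begin{equation}\label{eq:mixture}
 \max_j\omega_j\nu_j\le\pi_\beta\le\sum_j\omega_j\nu_j .
\end{equation}
By Lemma~\ref{lem:gauss}(i),
\begin{equation}\label{eq:own}
 \text{for $\tau\le7q$, each $\nu_j$ has mass at most $e^{-m}$ outside its own ball.}
\end{equation}

\begin{lemma}\label{lem:weights}
The weights satisfy the following bounds.
\begin{enumerate}[(i)]
\item For all $\tau\ge0$, $\omega_j\le Ce^{-|k_j-(\tau\wedge m)|/6}$.
\item If $q\le\tau\le7q$, then $\omega_j\le Cm^{-2}e^{-|k_j-\tau|/6}$.
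\item If $\tau\le m$ and $k_j=\lfloor\tau\rfloor$, then $\omega_j\ge1/(2K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $\gamma_d=\int e^{-|x|^2/2}\ud x$ and $\chi(t)=e^t-1-t$, a direct computation
gives
\[
 Z_k(\beta)=\gamma_de^{d\tau h-d/2}\,w(k-\tau),\qquad
 w(y)=\exp\Big(-\frac d2\chi(yh)\Big)\le1 .
\]
We have $\chi(t)\le t^2$ for $|t|\le1$, and $\chi(t)\ge\min\{t^2,|t|\}/3$ for all $t$.
Hence $w(y)\ge1/2$ for $|y|\le1$, and $w(y)\le2e^{-|y|/6}$ for all $y$.

For $\tau\le m$, (i) follows from $Z\ge Z_{\lfloor\tau\rfloor}$. For $\tau>m$, use
$Z\ge Z_m$ and the fact that $Z_k/Z_m$ is non-decreasing in $\beta$. In case (ii)
there are $2m^2$ side sites with label $\lfloor\tau\rfloor$. Their balls are
disjoint, so \eqref{eq:own} gives $Z\ge m^2Z_{\lfloor\tau\rfloor}$. Finally, (iii)
follows from $Z\le\sum_jZ_{k_j}$.
\end{proof}

Write $\bmin=2^{-i_*}$, so that $i_*\le CT$. For $1\le i\le i_*$, put
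$y_i=2^{-i}|\psi'(2^{-i-1})|$. By convexity,
$y_i\le4\big(\psi(2^{-i-2})-\psi(2^{-i-1})\big)$. Moreover,
$Z(\beta)\le K\gamma_d(e^T/\beta)^{d/2}$ and $Z(1)\ge\gamma_de^{-d/2}$. Therefore
\begin{equation}\label{eq:ysum}
 \sum_{i=1}^{i_*}y_i\le4\big(\psi(\bmin/4)-\psi(1)\big)\le CdT .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:example}(i)]
Divide each interval $[2^{-i},2^{-i+1}]$, $1\le i\le i_*$, into
$r=\lceil CdT\rceil$ equal steps. Then $N\le Cm^2$. If the constant in $r$ is large,
Lemma~\ref{lem:convex}(iii) and \eqref{eq:ysum} give $D\le\sum_iy_i/r\le1$. Writing
$\beta_\ell=e^{-\tau_\ell h}$, we also have
$\tau_{\ell+1}-\tau_\ell\le1/(rh)\le1$.

At level $\ell$, use the proposal covariance $(v_\ell/d)I$, where
$v_\ell=e^{(\lfloor\tau_\ell\rfloor+\tau_\ell)h}$. Let $\ell_*$ be the last level with
$\tau_\ell\le m$. Then
\[
 v_1=1,\qquad 1\le v_{\ell+1}/v_\ell\le e^{2h},\qquad
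 e^{2T-2}\le v_{\ell_*}\le e^{2T}.
\]

We use the following special case of \cite[Theorem~1]{ALPW}: the random-walk
Metropolis kernel with target $\mathcal N(z,vI)$ and proposal covariance $(v/d)I$ has
spectral gap at least $c/d$.

Fix a bounded $g$. For $\ell\le\ell_*$, let $a_\ell^\pm$ and $s_\ell^\pm$ be its mean
and standard deviation under $\mathcal N(z_{\pm1},v_\ell I)$. By \eqref{eq:mixture}
and Lemma~\ref{lem:weights}(iii), $p_\ell$ is at least $1/(2K)$ times either of these
densities. So \eqref{eq:dirichlet} gives $(s_\ell^\pm)^2\le CKd\,\cE_\ell(g)$, and
\[
 S:=\sum_{\ell\le\ell_*}(s_\ell^++s_\ell^-)
 \le C\Big(NKd\sum_\ell\cE_\ell(g)\Big)^{1/2}.
\]

Let $\nu,\nu'$ be concentric spherical Gaussian densities, the variance of $\nu'$
being $t\in[1,e^{2h}]$ times that of $\nu$. Then
\[
 \int\frac{\nu^2}{\nu'}=\Big(1+\frac{(t-1)^2}{2t-1}\Big)^{d/2}\le C,
 \qquad\text{so}\qquad
 \nu\big(|g-\nu'(g)|\big)\le C\Var_{\nu'}(g)^{1/2}.
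\]
This shows that $|a_\ell^\pm-a_{\ell+1}^\pm|\le Cs_{\ell+1}^\pm$. For the two
Gaussians at level $\ell_*$, the corresponding integral is
$\exp(4e^{2T}/v_{\ell_*})\le C$, so $|a_{\ell_*}^--a_{\ell_*}^+|\le Cs_{\ell_*}^+$.
Thus all the $a_\ell^\pm$ are within $CS$ of $a:=a_{\ell_*}^+$.

Now take $\beta=1$, so that $\pi=\sum_j\omega_j\nu_j$. A main component has variance
$e^{k_jh}\in[1,e^T]$. Comparing it with the first level at which
$v_\ell\ge e^{k_jh}$, we get $\nu_j(|g-a|)\le CS$.

A side component has its centre within $Ke^T$ of $z_1$ and its variance in
$[1,v_{\ell_*}/2]$. Its density is therefore at most $\exp(dT+e^2K^2)$ times that of
$\mathcal N(z_1,v_{\ell_*}I)$. Its weight is at most
$w(q)\le\exp(-\chi(T/10)/2)$. Since $m\le e^{T/1000}$, the product of these two bounds
is at most $1/K$. The side components thus contribute at most $s_{\ell_*}^+\le S$ to
$\pi(|g-a|)$.

For $|f|\le1$ we conclude that $|\Cov_\pi(f,g)|\le2\pi(|g-a|)\le CS$. Hence
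$V_\theta(f)\le CNKd\le Cm^7$. Theorem~\ref{th:fixed}(iii) with $s=k=1$ gives
$\cC\le CN^4m^7\le Cm^{15}$.
\end{proof}

For the lower bound we construct a symmetric function which the sampler almost
never changes. Let
\[
 \zeta(y)=(2q-|y-4q|)_+ .
\]
This function is $1$-Lipschitz, vanishes outside $(2q,6q)$, and is at least $q$ on
$[3q,5q]$. Set $\eta(x)=\zeta(k)$ if $x$ lies in the ball of a side site with label
$k$, and $\eta(x)=0$ otherwise.

The \emph{cores} are the two balls of radius $e^{0.4T}$ around $z_{\pm1}$. Set
$\varsigma=\pm1$ on the core around $z_{\pm1}$, and $\varsigma=0$ elsewhere. Note that
$\eta$ is even, $\varsigma$ is odd, and $\eta=0$ on the cores.

\begin{lemma}\label{lem:eta}
Let $\tau\le7q$ and $X\sim\pi_\beta$. Then $|\E\eta(X)-\zeta(\tau)|\le C$,
$\Var\eta(X)\le C$, and
\[
 \E e^{\lambda(\eta(X)-\E\eta(X))}\le e^{C\lambda^2}
 \qquad\text{for }0\le\lambda\le1/12 .
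\]
\end{lemma}

\begin{proof}
Put $Y=\eta(X)-\zeta(\tau)$. It suffices to prove that $\E[Y^2e^{Y_+/12}]\le C$.
Indeed, the same bound then holds for $Y-\E Y$, and the last assertion follows from
$e^t\le1+t+t^2e^{t_+}$.

We use the upper bound in \eqref{eq:mixture}. Since $|Y|\le2q$, \eqref{eq:own} shows
that the mass of the components outside their own balls contributes at most
$4q^2e^{q/6}Ke^{-m}\le C$. In the ball of a side site with label $k$ we have
$|Y|\le|k-\tau|$. In the main balls we have $Y=-\zeta(\tau)\in[-2q,0]$.

Suppose that $\tau\ge q$, and use Lemma~\ref{lem:weights}(ii). The side components
contribute at most $C\sum_k|k-\tau|^2e^{-|k-\tau|/12}\le C$, and the main components at
most $Cm^{-2}q^2\le C$.

If $\tau<q$, then $\zeta(\tau)=0$ and only the side labels $k>2q$ contribute. By
Lemma~\ref{lem:weights}(i), they give at most $Cm^2q^2e^{-q/12}\le C$.
\end{proof}

\begin{lemma}\label{lem:flux}
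Let $X\sim\pi_\beta$, and let $X'$ be obtained from $X$ by a Metropolis step with one
of the proposals of the design. Each of the following events has probability at most
$Ce^{-\Gamma/100}$:
\begin{enumerate}[(i)]
\item $\eta(X)\ne0$, when $\tau>7q$;
\item $\eta(X)\ne\eta(X')$, for any $\tau$;
\item $\varsigma(X)\ne\varsigma(X')$, when $\tau\notin[3q,5q]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Recall that $T\le\Gamma\le m$ and $K\le3e^{3T/1000}$. By Lemma~\ref{lem:weights}(i), the
components with $|k_j-(\tau\wedge m)|\ge q$ have total weight at most
$CKe^{-m/60}\le Ce^{-\Gamma/100}$. We may discard them when using \eqref{eq:mixture}.
Note also that $X'\sim\pi_\beta$.

(i) The remaining components have labels above $6q$, so $\eta$ vanishes on their own
balls. By Lemma~\ref{lem:gauss}(iii), they give total mass at most $K^2e^{-m/20}$ to the
other balls.

(ii) For $\tau>7q$, use (i). For $\tau\le7q$, \eqref{eq:own} shows that both $X$ and $X'$
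lie in $\bigcup_iB_i$, except with probability $2Ke^{-m}$. By
Lemma~\ref{lem:gauss}(iii), a proposal from one ball lands in another with probability
at most $Ke^{-\Gamma/20}$. Outside these events $X$ and $X'$ lie in the same ball, on
which $\eta$ is constant.

(iii) If $\tau>5q$, the remaining components have $k_j\ge4q$ and standard deviation at
least $e^{0.45T}$. By Lemma~\ref{lem:gauss}(ii), they give mass at most $2Ke^{-m/20}$ to
the cores.

If $\tau<3q$, they have $k_j\le4q$ and standard deviation at most $e^{0.35T}$. By
Lemma~\ref{lem:gauss}(i) and the proof of (ii), $X$ and $X'$ then lie within $e^{0.4T}$
of one and the same site, except with probability $Ce^{-\Gamma/100}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:example}(ii)]
Taking $g=f$ in Theorem~\ref{th:fixed}(i) shows that $\cC\ge1$. After decreasing $c$,
we may therefore assume $N_0\le c_1m^2$, where $c_1$ is a small absolute constant.

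Let $\cL=\{\ell:\tau_\ell\le7q\}$, so that $1\in\cL$ and $|\cL|\le N_0$. Put
$\bar\eta_\ell=p_\ell(\eta)$, and define
\[
 t_0=\sum_{\ell\in\cL}\bar\eta_\ell-\frac q4,\qquad
 G=\Big\{\bx:\sum_{\ell=1}^N\eta(x_\ell)\ge t_0\Big\},\qquad
 F(\bx)=\one_G(\bx)\sum_{\ell=1}^N\varsigma(x_\ell).
\]
The function $F$ is symmetric and $|F|\le N$. Let $\bX=(X_1,\dots,X_N)\sim\bpi$.

\emph{The covariance.} The reflection $x_1\mapsto-x_1$ of the first state preserves
$\bpi$ and $G$, and changes the sign of $f_1$. Hence $\bpi(f_1)=0$, and the terms of $F$
with $\ell\ge2$ are uncorrelated with $f_1$. Since $f\varsigma=|\varsigma|$ and
$\eta\ge0$,
\[
 \Cov_{\bpi}(f_1,F)=\Pp\big(\varsigma(X_1)\ne0,\ \bX\in G\big)
 \ge\pi(\varsigma\ne0)\;
 \Pp\Big(\sum_{\ell\in\cL\setminus\{1\}}(\eta(X_\ell)-\bar\eta_\ell)
 \ge\bar\eta_1-\frac q4\Big).
\]
Lemmas~\ref{lem:gauss}(i) and~\ref{lem:weights}(i), with $\tau=0$, give
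$\pi(\varsigma\ne0)\ge1/2$. By Lemma~\ref{lem:eta}, $\bar\eta_1\le C\le q/8$. By
Chebyshev's inequality, the last probability is at least $1-CN_0/q^2\ge1/2$. Thus
$\Cov_{\bpi}(f_1,F)\ge1/4$.

\emph{The Dirichlet form.} Let $\bX'\sim\bM(\bX,\cdot)$. Except with probability
$CNe^{-\Gamma/100}$, none of the events of Lemma~\ref{lem:flux} occurs at any level.
Suppose that this is the case and that $F(\bX)\ne F(\bX')$.

All values of $\eta$ are then unchanged, so both $\bX$ and $\bX'$ lie in $G$. The levels
outside $\cL$ have $\eta=0$, so $\sum_{i\in\cL}\eta(X_i)\ge t_0$. Furthermore,
$\varsigma$ changes at some level $\ell$ with $\tau_\ell\in[3q,5q]$. One of
$X_\ell,X_\ell'$ is then in a core, which gives $\eta(X_\ell)=\eta(X'_\ell)=0$. By
Lemma~\ref{lem:eta}, $\bar\eta_\ell\ge q-C$, and it follows that
\[
 \sum_{i\in\cL\setminus\{\ell\}}\big(\eta(X_i)-\bar\eta_i\big)
 \ge\bar\eta_\ell-\frac q4\ge\frac q2 .
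\]
For each $\ell$, independence and Lemma~\ref{lem:eta} bound the probability of this
event by
\[
 \inf_{0\le\lambda\le1/12}\exp\big(-\lambda q/2+C\lambda^2N_0\big)
 \le\exp\big(-c\min\{m,m^2/N_0\}\big).
\]
A union bound over $\ell$ gives
\[
 \cE_{\bM}(F)\le2N^2\,\Pp\big(F(\bX)\ne F(\bX')\big)
 \le CN^3\exp\big(-c\min\{\Gamma,m^2/N_0\}\big).
\]
By Lemma~\ref{lem:lower}, $\cC\ge N/(16\,\cE_{\bM}(F))$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:example}(iii)]
For adjacent inverse temperatures $a<b$, the rejection rate $1-\alpha(a,b)$ is the
total variation distance between $\pi_a\otimes\pi_b$ and $\pi_b\otimes\pi_a$. The
Kullback--Leibler divergence of these laws is $(b-a)(\psi'(b)-\psi'(a))$. Pinsker's
inequality gives
\[
 1-\alpha^*\le\sqrt{(b-a)\big(\psi'(b)-\psi'(a)\big)} .
\]
Sum this over the adjacent pairs contained in $[2^{-i},2^{-i+1}]$. Since $\psi'$ is
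non-positive and non-decreasing, the Cauchy--Schwarz inequality bounds the sum of the
right sides by $\sqrt{y_i}$. This interval therefore contains at most
$1+\sqrt{y_i}/(1-\alpha^*)$ levels. By \eqref{eq:ysum},
\[
 N_0\le i_*+\frac{\sqrt{i_*\cdot CdT}}{1-\alpha^*}\le\frac{Cm}{1-\alpha^*}.
\]
The bound on $\cC$ now follows from part (ii) and $m\ge\Gamma$.
\end{proof}

\end{document}
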